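\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bZ}{\mathbf Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\,d}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}

\title{Doubly robust estimation of while-alive estimands without positivity:\\ asymptotic normality and optimal rates}
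\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The while-alive rate summarizes recurrent events in the presence of death as the expected event burden per unit of expected time alive. Its doubly robust theory assumes positivity: each participant must remain uncensored up to the horizon with probability bounded away from zero. Staggered entry and heavy dropout can violate this condition. We remove it for individually-randomized and cluster-randomized trials, and allow the risk set itself to vanish at the horizon. A single estimator, built from the usual Cox and proportional rates working models, is consistent if either the censoring model or the outcome models are correct, provided that some follow-up is possible at every time before the horizon. In each case it is asymptotically normal at the parametric rate under an integrability condition, and this condition is necessary for that rate to hold uniformly. More generally, the two cases have different minimax rates. The estimator attains the faster one when the outcome models are correct. When the rates are polynomially separated, it attains the slower one, with a logarithmic loss in sample size, when only the censoring model is correct. We prove that this loss cannot be avoided. The results allow arbitrary dependence within clusters, and the estimator adapts to the dependence among censoring times.
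\end{abstract}

\section{Introduction}

Many trials in chronic disease record repeated nonfatal events, such as admissions or falls, in participants who may die during follow-up. A raw event count favors the arm with shorter survival. The exposure-weighted while-alive rate corrects for this by dividing the expected event burden by the restricted mean survival time \citep{mao}. Late horizons are often of the greatest clinical interest, but follow-up is thinnest there. In the STRIDE analysis of \citet{fzl}, for example, more than three quarters of the participants left observation before the primary horizon. With staggered entry, the probability of remaining under observation can fall to zero as the horizon approaches the length of the study.

The closest earlier work is that of \citet{fzl}. They estimate the while-alive rate with Cox models for censoring and death \citep{cox} and a proportional rates, or LWYY, model for the recurrent events \citep{lwyy}. Their main theorems give consistency and asymptotic normality, in individually-randomized trials (IRTs) and cluster-randomized trials (CRTs), when either the censoring model or the outcome models are correct. These theorems require the true censoring survival function, its working limit and the limiting risk set all to be bounded away from zero. Positivity is also assumed by \citet{baer} for recurrent events and by \citet{westling} for survival curves. The condition matters. Section~\ref{sec:example} shows that without it the usual doubly robust estimating function can converge at an arbitrarily slow polynomial rate, even when all nuisance functions are known.

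Two other lines of research are relevant. \citet{gill} and \citet{stute} analyzed the Kaplan--Meier estimator up to the end of its support, without covariate dependent censoring. For a point exposure with propensity scores near zero, \citet{khan} showed that root-$n$ estimation can be impossible, and \citet{mawang}, \citet{heiler}, \citet{mssu} and \citet{dorn} developed inference under conditions on tails or smoothness. \citet{switch} proposed relying on an outcome model where the weights are large. Data-driven truncation was studied by \citet{bibaut} and, using the method of \citet{lepski}, by \citet{su}. The cost of adapting between a restricted and an unrestricted estimator is the subject of \citet{brownlow} and \citet{aks}. We use several of these ideas. To our knowledge, none of these papers determines the rates attainable under the two sides of a doubly robust censored data model, where the baseline functions may themselves not be root-$n$ estimable. Table~\ref{tab:lit} summarizes the comparison.

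In this article, we prove double robustness and asymptotic normality without positivity and identify the optimal rates. Under correct outcome models, the rate is governed by the \emph{average} probability of remaining uncensored. Under a correct censoring model, it is governed by the \emph{individual} probabilities. Section~\ref{sec:irt} constructs an estimator for IRTs that adapts between the two, and Section~\ref{sec:crt} extends it to CRTs. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:example} works out an example, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Appendix.

\begin{table}[tbp]
\caption{Related methods.}\label{tab:lit}
\centering\small
\begin{tabular}{lccccc}
\toprule
Method & WA rate & Cov.-dep.\ cens. & DR & No positivity & CRT\\
\midrule
\citet{gill}; \citet{stute} & $\times$ & $\times$ & $\times$ & $\surd$ & $\times$\\
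\citet{mssu}; \citet{dorn} & $\times$ & -- & $\surd$ & $\surd$ & $\times$\\
\citet{baer} & $\triangle$ & $\surd$ & $\surd$ & $\times$ & $\times$\\
\citet{fzl} & $\surd$ & $\surd$ & $\surd$ & $\times$ & $\surd$\\
\midrule
This article & $\surd$ & $\surd$ & $\surd$ & $\surd$ & $\surd$\\
\bottomrule
\end{tabular}
\par\smallskip
{\footnotesize $\surd$, covered; $\triangle$, covered indirectly; $\times$, not covered; --, point exposure setting. WA, while-alive; DR, doubly robust; No positivity, observation probabilities need not be bounded away from zero.}
\end{table}

\section{While-alive estimation without positivity in individually-randomized trials}\label{sec:irt}

\subsection{Notation and estimands}

We follow the setting of \citet{fzl} and rescale time so that the horizon is $\tau=1$. Each of $n$ participants has baseline covariates $\bZ$ and an assignment $A\in\{0,1\}$. Under arm $a$, let $D^a$ be the time of death, $C^a$ the censoring time, and $N_k^a(t)$, $k=1,\dots,p$, the recurrent event counts, which stop at $D^a$. Fix clinical weights $w_k\ge0$ with $w_1>0$, and put $N^{a,\bw}=\sum_kw_kN_k^a$ and $N_+^a=\sum_kN_k^a$. The estimands are
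\[
\mu_a=\E\{N^{a,\bw}(1)\},\qquad \nu_a=\E(D^a\wedge1),\qquad \psi_a=\mu_a/\nu_a,\qquad \Delta=\psi_1-\psi_0 .
\]
Both components have the form $\E\{G^a(1)\}$, with $G^a(t)=N^{a,\bw}(t)$ for $\mu_a$ and $G^a(t)=D^a\wedge t$ for $\nu_a$.

\subsection{Doubly robust estimation}\label{sec:est}

Throughout, $B$ is a fixed finite constant.

\begin{assumption}[Consistency]\label{a1}
When $A=a$, the realized death time $D$, censoring time $C$ and recurrent events are those under arm $a$.
\end{assumption}

\begin{assumption}[Randomization]\label{a2}
Given $\bZ$, the assignment is independent of all potential event histories and censoring times. The probabilities $\pi_a=\Pb(A=a\mid\bZ)\ge1/B$ are known.
\end{assumption}

\begin{assumption}[Covariate dependent censoring]\label{a3}
Given $\bZ$, the time $C^a$ is independent of $(D^a,N_1^a,\dots,N_p^a)$.
\end{assumption}

We work with one arm at a time and mostly omit $a$. Write
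\[
K(t)=\Pb(C^a\ge t\mid\bZ),\qquad \bar K(t)=\E\{K(t)\},\qquad \xi=\ind(A=a)/\pi_a .
\]
Neither $K$ nor $\bar K$ is assumed to be bounded away from zero. Let $X=D\wedge C\wedge1$ and $Y(t)=\ind(X\ge t)$. Let $N_D$, $N_C$ and $N_k$ count the observed deaths, censorings before time $1$, and recurrent events, and let $G(t)=G^A(t\wedge C)$.

For $h\in\{C,D,1,\dots,p\}$, the working cumulative hazard or rate is $\Lambda_h(t)=\exp(\theta_h\tr\bx_h)\Lambda_{h0}(t)$, where $\bx_h$ is a function of $\bZ$ of fixed dimension. Put $\Lambda_G=\sum_kw_k\Lambda_k$ for $\mu_a$ and $\Lambda_G(t)=t$ for $\nu_a$.

\begin{assumption}[Regularity]\label{a4}
The following hold in each arm, for a known $\tau_0\in(0,1]$.
\begin{enumerate}[label=(\roman*),nosep]
\item The observations are independent and identically distributed, $|\bx_h|\le B$, and the marginal law of $C^a$ has no atom in $[0,1)$.
\item Given $\bZ$, the time $D^a$ has a hazard rate of at most $B$. Also $\E[\exp\{N_+^a(1)/B\}\mid\bZ]\le2$, and $\E\{(\int_0^1g\dd N_+^a)^2\mid\bZ\}\le B\int_0^1g^2\dd t$ for every nonrandom $g$.
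\item $\bar K(\tau_0)\ge1/B$. For each $h$, the $\xi$-weighted population partial likelihood score over $[0,\tau_0]$ has a root $\theta_h^\star$ with $|\theta_h^\star|\le B$, at which the information matrix has eigenvalues at least $1/B$.
\end{enumerate}
\end{assumption}

Part (ii) covers Poisson processes with bounded rates and gamma frailty. Because counts are integers, it implies $\E\{dN_+^a(t)\mid\bZ\}\le B\dd t$. Part (iii) asks that the regression coefficients be estimable from early follow-up. Where $\bar K(t)>0$, the limiting baselines are
\[
\Lambda_{h0}^\star(t)=\int_0^t\frac{\E\{\xi\dd N_h(u)\}}{\E\{\xi Y(u)\exp(\theta_h^{\star\mathsf T}\bx_h)\}} .
\]
On this set of times, we define correct specification as in \citet{fzl}:
\[
\cC_a:\ K=e^{-\Lambda_C^\star},\qquad
\cO_a^D:\ \Pb(D^a>t\mid\bZ)=e^{-\Lambda_D^\star(t)},\qquad
\cO_a^R:\ \E(dN^{a,\bw}\mid\bZ)=e^{-\Lambda_D^\star}\textstyle\sum_kw_k\dd\Lambda_k^\star .
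\]

Our starting point is the augmented estimating function of \citet{rr}, written so that any censoring weight can be used. For a working horizon $T\le1$, define the predicted remaining outcome and a residual process by
\begin{equation}\label{eq:rho}
\rho(t)=\int_{(t,T]}e^{\Lambda_D(t)-\Lambda_D(u)}\dd\Lambda_G(u),\qquad
R(t)=G(t\wedge T)+\{1-N_D(t)\}\rho(t\wedge X)-\rho(0),
\end{equation}
with $\rho(t)=0$ for $t\ge T$. The full data residual is $R^a(t)=G^a(t\wedge T)+\ind(D^a>t)\rho(t)-\rho(0)$. For a weight $W(t)$ determined by $\bZ$, let
\[
\varphi(W,\rho)=\rho(0)+\xi\int_0^TW\dd R .
\]

\begin{proposition}[Bias under an arbitrary weight]\label{prop:id}
Under Assumptions \ref{a1}--\ref{a4}, if $WK$ is bounded, then
\[
\E\{\varphi(W,\rho)\mid\bZ\}-\E\{G^a(T)\mid\bZ\}=\int_0^T(WK-1)\dd\E\{R^a(t)\mid\bZ\}.
\]
If $\rho$ is computed from correct outcome models, then $\E\{R^a(t)\mid\bZ\}=0$ for all $t$.
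\end{proposition}

Thus correct outcome models allow small weights, whereas a correct censoring model helps only through weights close to $1/K$. Truncating weights at a fixed level is common practice \citep{cole}, but it gives up the protection of the censoring model. We start from a fixed truncation and abandon it only when the data reveal its bias.

Put $\lambda=\log n$. Split the sample into a training half and an evaluation half, with empirical means $\PP^\circ$ and $\PP$. For a bounded random variable $\kappa\ge0$, define
\begin{equation}\label{eq:rate}
b_\kappa(L)=\E\{(1+L\kappa)^{-1}\},\qquad r_\kappa(N)=\text{the unique solution $r$ of }\ r=b_\kappa(Nr).
\end{equation}
Let $U$ denote an independent uniform variable on $[0,1]$. Each component is estimated in four steps.

\emph{Step 1: working horizon.} Let $\wh y(t)=\PP^\circ\{\xi Y(t)\}$. Treating $\wh y$ as fixed in \eqref{eq:rate}, set
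\[
\wh Q=n\min\{r_{\wh y(U)}(n),\lambda^{-10}\},\qquad
\wh T=\sup\{t\le1:\wh y(t)\ge1/\wh Q\},\qquad
\wh\sigma^2=\wh Q\,b_{\wh y(U)}(\wh Q)/n .
\]

\emph{Step 2: working models.} On the training half, let $\wh\theta_h$ maximize the $\xi$-weighted partial likelihood over $[0,\tau_0]$ subject to $|\theta_h|\le2B$. Let $\wh\Lambda_{h0}$ be the Breslow estimator stopped at $\wh T$. Form $\wh\rho$ and $\wh R$ from \eqref{eq:rho} with $T=\wh T$, and put $\wh J(t)=t+\sum_{h\ne C}\wh\Lambda_{h0}(t)$.

\emph{Step 3: candidates.} For $L\ge1$, let
\[
g_L(u)=\exp\int_0^u\min\{1,(1+\log L-v)_+\}\dd v,\qquad
\wh W_L(t)=g_L\{\wh\Lambda_C(t-)\},\qquad
\wh m_L=\PP\varphi(\wh W_L,\wh\rho).
\]
The function $g_L$ is a smooth truncation. It equals $e^u$ when $e^u\le L$ and never exceeds $\min(e^u,2L)$. Attach to each candidate the tolerance
\[
\zeta_L=c_0\{\lambda\,\PP(e_L^2)/n\}^{1/2}+\lambda^3\wh\sigma\,\PP\{\xi\wh W_L(X\wedge\wh T)\},
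\]
where
\[
e_L=\xi\int_0^{\wh T}\wh W_L\sum_{h\ne C}dN_h+\xi\Big(\int_0^{\wh T}Y\wh W_L^2\dd\wh J\Big)^{1/2}.
\]
The first term of $\zeta_L$ covers sampling error, and the second covers error in the outcome fits.

\emph{Step 4: sequential comparison.} Fix $L_0\ge1$ and let $L_k=2^{k-1}n^{1/2}$ for $k\ge1$. Start with $\wh m=\wh m_{L_0}$. For $k=1,2,\dots$,
\begin{equation}\label{eq:rule}
\text{replace $\wh m$ by $\wh m_{L_k}$ if } |\wh m-\wh m_{L_k}|>3\zeta_{L_k}.
\end{equation}
Stop after the first $L_k$ that exceeds all the untruncated weights, since nothing changes afterwards. This rule is a variant of the method of \citet{lepski}.

Exchanging the halves and averaging, as in \citet{dml}, gives $\wh\mu_a$ and $\wh\nu_a$. We set $\wh\psi_a=\wh\mu_a/\wh\nu_a$ and $\wh\Delta=\wh\psi_1-\wh\psi_0$, and give undefined quantities the value zero. The constant $c_0$ is taken sufficiently large in terms of $B$, $\bw$ and the covariate dimensions. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on these quantities, $c_0$ and $L_0$. In particular, they do not depend on how small $K$ or $\bar K$ becomes.

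\begin{theorem}[Componentwise double robustness]\label{thm:dr}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $\bar K(t)>0$ for all $t<1$. Then $\wh\nu_a$ is consistent under $\cC_a$ or $\cO_a^D$. Both $\wh\mu_a$ and $\wh\psi_a$ are consistent under $\cC_a$ or $\cO_a^D\cap\cO_a^R$. If the latter conditions hold in both arms, $\wh\Delta$ is consistent.
\end{theorem}

The condition on $\bar K$ cannot be dropped, because otherwise nobody is observed on a terminal interval. If positivity does hold, we may take $\tau_0=1$ and $L_0$ above the largest limiting weight. All candidates then coincide with probability tending to one, and we recover a cross-fitted form of the estimator of \citet{fzl}; see Appendix~\ref{app:id}. Theorem~\ref{thm:dr} is proved in Appendix~\ref{app:risk}.

\subsection{Asymptotic properties}

Each side of the double robustness statement has its own integrability condition.

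\begin{theorem}[Asymptotic normality]\label{thm:an}
Suppose Assumptions \ref{a1}--\ref{a4} hold, and that each arm satisfies at least one of the following:
\[
\text{\rm(O)}\quad \cO_a^D\cap\cO_a^R\ \text{ and }\ \int_0^1\frac{dt}{\bar K(t)}<\infty;
\qquad\qquad
\text{\rm(C)}\quad \cC_a\ \text{ and }\ \E\int_0^1\frac{dt}{K(t)}<\infty .
\]
Then $\wh\mu_a$ and $\wh\nu_a$ are asymptotically linear, with square integrable influence functions $\phi_{\mu,a}$ and $\phi_{\nu,a}$. Consequently $n^{1/2}(\wh\Delta-\Delta)\overset d\to\mathrm N(0,\sigma_\Delta^2)$, where
\[
\sigma_\Delta^2=\E\Big\{\Big(\frac{\phi_{\mu,1}-\psi_1\phi_{\nu,1}}{\nu_1}-\frac{\phi_{\mu,0}-\psi_0\phi_{\nu,0}}{\nu_0}\Big)^2\Big\}.
\]
The statement about $\wh\nu_a$ does not need $\cO_a^R$.
\end{theorem}

Condition (O) allows whole subgroups to have no chance of late follow-up. The proof is in Appendix~\ref{app:an}. The variance can be estimated without knowing which condition holds.

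\begin{corollary}[Variance estimation]\label{cor:var}
Compute $\wh\Delta$ separately on $q=\lfloor n^{1/2}\rfloor$ disjoint groups of $q$ participants. Let $\wh\sigma_\Delta$ be $q^{1/2}$ times the interquartile range of these values, divided by that of the standard normal law. Under the conditions of Theorem~\ref{thm:an}, if $\sigma_\Delta>0$, then $\wh\sigma_\Delta\overset p\to\sigma_\Delta$, and $\wh\Delta\pm1.96\,\wh\sigma_\Delta/n^{1/2}$ has asymptotic coverage $95\%$.
\end{corollary}

The next theorem holds whether or not the integrals converge. Using \eqref{eq:rate}, define
\[
r_O=r_{\bar K(U)},\qquad r_C=r_{K(U)} .
\]
Jensen's inequality gives $r_O\le r_C$. Appendix~\ref{app:id} shows that, as $N\to\infty$,
\begin{equation}\label{eq:limits}
Nr_O(N)^2\uparrow\int_0^1\frac{dt}{\bar K(t)},\qquad Nr_C(N)^2\uparrow\E\int_0^1\frac{dt}{K(t)} .
\end{equation}
We measure error by the risk $\cR(\wh\psi)=\E\min(1,|\wh\psi-\psi|)$.

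\begin{theorem}[Risk bounds]\label{thm:risk}
Suppose Assumptions \ref{a1}--\ref{a4} hold and $r_O(n)\le(\log n)^{-10}$. Then
\begin{align*}
\cR(\wh\psi_a)&\lesssim r_O(n)&&\text{under }\cO_a^D\cap\cO_a^R,\\
\cR(\wh\psi_a)&\lesssim r_C(n/\log n)+(\log n)^4r_O(n)&&\text{under }\cC_a .
\end{align*}
The same bounds hold for $\wh\mu_a$ and, without $\cO_a^R$, for $\wh\nu_a$. The risk of $\wh\Delta$ is at most the sum of the two arm-specific risks.
\end{theorem}

These bounds are nonasymptotic, so the law may change with $n$. They are proved in Appendix~\ref{app:risk}.

\section{Extension to cluster-randomized trials}\label{sec:crt}

\subsection{Notation and estimands}

Now let there be $M$ independent and identically distributed clusters. Cluster $i$ has $n_i$ members, assignment $A_i$ and baseline information $\cF_i$, which includes $n_i$. The cluster-average estimand uses $\omega_i=1$, and the individual-average estimand uses $\omega_i$ proportional to $n_i$ \citep{kahan,fzl}. For a member-level quantity $f$, write
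\[
[f]_i=\frac{\omega_i}{n_i}\sum_{j=1}^{n_i}f_{ij},\qquad \EE f=\E[f]_i .
\]
The components are $\mu_a=\EE\{N^{a,\bw}(1)\}/\E\omega_i$ and $\nu_a=\EE(D^a\wedge1)/\E\omega_i$. We define $\psi_a$ and $\Delta$ from them as before. The function $\bar K$, the rates $r_O$ and $r_C$, and the expectation in (C) now refer to the target population, whose expectation operator is $\EE(\cdot)/\E\omega_i$.

\subsection{Doubly robust estimation}

\begin{assumption}[Clustered data]\label{a5}
Assumptions \ref{a1}--\ref{a4} hold with clusters as the sampling units, with conditioning on $\cF_i$ in place of $\bZ$, and with $\EE$ in the population scores and baselines. Given $\cF_i$, the vector of censoring times is independent of the collection of event histories in the cluster. After division by a known constant, $1/B\le\omega_i\le B$.
\end{assumption}

Event histories within a cluster may be arbitrarily dependent, and so may censoring times. We apply Steps 1--4 with $M$ in place of $n$ and split the sample by cluster. Each member-level quantity $f$, including $e_L$, is replaced by $[f]_i$ before it is squared or averaged. The two component estimates are then divided by $M^{-1}\sum_i\omega_i$.

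\subsection{Asymptotic properties}

When members drop out separately, a large cluster can retain some follow-up at late times. We say that censoring has \emph{replication} $d\ge1$ if each cluster can be partitioned, using $\cF_i$, into groups of at most $n_i/d$ members whose censoring vectors are independent given $\cF_i$. Replication $d=1$ always holds. The estimator uses neither $d$ nor the partition.

\begin{theorem}[Cluster-randomized trials]\label{thm:crt}
Under Assumption~\ref{a5}, Theorems \ref{thm:dr}--\ref{thm:risk} and Corollary~\ref{cor:var} hold for both estimands, with $M$ in place of $n$ and with cluster-level influence functions. If censoring has replication $d$, the bound of Theorem~\ref{thm:risk} under $\cC_a$ improves to
\[
\cR(\wh\psi_a)\lesssim r_C(Md/\log M)+(\log M)^4r_O(M).
\]
\end{theorem}

An IRT is the case $n_i=d=1$, so the Appendix treats CRTs throughout.

\section{Lower bounds}\label{sec:lower}

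The lower bounds hold for each censoring mechanism separately, even when that mechanism is known. Fix a bounded covariate $\bZ$ with nonsingular covariance, and take $\bx_h=\bZ$ in all working models. Fix a continuous Cox censoring law, common to both arms, with $0<\Lambda_{C0}(\tau_0)<\infty$. Let each cluster have $d$ members whose covariates and censoring times are independent draws from this law, and let $\pi_a=1/2$ and $\omega_i=1$.

Let $\cP_d$ consist of all such trials that satisfy Assumption~\ref{a5}, with $B$ sufficiently large in terms of the fixed law. Every member of $\cP_d$ satisfies $\cC_0$ and $\cC_1$. Let $P_0\in\cP_d$ have independent unit exponential death times and independent unit rate Poisson event processes stopped at death. All working models are correct under $P_0$.

\begin{theorem}[Lower bounds]\label{thm:low}
There is a $c>0$, not depending on $M$ or $d$, such that the following hold for every estimator $\widetilde\Delta$.
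\begin{enumerate}[label=(\roman*),nosep]
\item Some $P\in\cP_1$ under which all working models are correct has $\cR_P(\widetilde\Delta)\ge c\,r_O(M)$.
\item Some $P\in\cP_d$ has $\cR_P(\widetilde\Delta)\ge c\,r_C(Md)$.
\item Let $0<\epsilon\le1$ and let $M$ be sufficiently large. If $\cR_{P_0}(\widetilde\Delta)\le M^{-\epsilon}r_C(Md)$, then some $P\in\cP_d$ has $\cR_P(\widetilde\Delta)\ge c\,\epsilon\,r_C(Md/\log M)$.
\end{enumerate}
Moreover, any interval with coverage at least $95\%$ throughout $\cP_d$ has length at least $c\,r_C(Md)$ with $P_0$-probability at least $0.7$.
\end{theorem}

By (i), the rate $r_O(M)$ is minimax under correct outcome models and unrestricted dependence within clusters. By (i), (ii) and \eqref{eq:limits}, each integral in Theorem~\ref{thm:an} must be finite for root-$M$ estimation to be possible uniformly over the corresponding model.

Part (iii) gives the cost of double robustness. Suppose that $r_C(Md)\ge M^\epsilon r_O(M)$ for some $\epsilon>0$. Our estimator then has risk $O\{r_O(M)\}$ under correct outcome models and $O\{r_C(Md/\log M)\}$ under a correct censoring model. No estimator with the first property can improve the order of the second. The proof, in Appendix~\ref{app:low}, uses the two-point approach of \citet{donoho} and \citet{brownlow}.

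\section{An illustrative example}\label{sec:example}

Consider an IRT with $Z\sim\operatorname{Bernoulli}(1/2)$ and $K(t)=(1-t)^{\gamma_Z}$, where $0<\gamma_0<\gamma_1$. This is a Cox model in which follow-up runs out at the horizon. An exponent of one corresponds to uniform accrual. Define
\[
\varrho_\gamma(N)=\begin{cases}N^{-1/2},&\gamma<1,\\ (\log N/N)^{1/2},&\gamma=1,\\ N^{-1/(1+\gamma)},&\gamma>1.\end{cases}
\]
The integral $\int_0^1(1+Ls^\gamma)^{-1}ds$ has order $L^{-1}$, $L^{-1}\log L$ and $L^{-1/\gamma}$ in the three cases. Hence $r_O$ has the order of $\varrho_{\gamma_0}$, and $r_C$ has the order of $\varrho_{\gamma_1}$. The better followed subgroup determines the first rate, and the worse followed subgroup determines the second.

\begin{proposition}[Failure of untruncated weighting]\label{prop:fail}
In this example, let $\gamma_1>1$ and let the outcomes follow $P_0$. Evaluate $\varphi(1/K,\rho)$ at the true nuisance functions with $T=1$. The error of its sample mean, as an estimator of $\mu_a$, is not $o_p\{n^{-1/(1+\gamma_1)}\}$.
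\end{proposition}

For instance, take $\gamma_0=1/2$ and $\gamma_1=4$. The usual doubly robust estimating function converges no faster than $n^{-1/5}$. The proposed estimator is asymptotically normal at rate $n^{-1/2}$ when the outcome models are correct. It has risk $O\{(\log n/n)^{1/5}\}$ when they are not, and no estimator can improve either rate while keeping the other.

\section{Discussion}\label{sec:disc}

Positivity is not needed for double robustness of the while-alive rate. It does, however, hide a difference between the two sides of that property. Once it is removed, correct outcome models and a correct censoring model support different rates. One estimator can adapt between them at a logarithmic cost.

Several limitations remain. First, Assumption~\ref{a4}(ii) and the bounds on $\omega_i$ are stronger than the moment conditions of \citet{fzl}. We use them to derive the behavior of the nuisance fits, which that paper assumes. Second, Theorem~\ref{thm:an} concerns a fixed law, as does its counterpart under positivity. Theorem~\ref{thm:low} shows that no interval of root-$M$ length can be uniformly valid when $r_C(Md)$ is of larger order than $M^{-1/2}$. Third, when $r_C(Md)$ is not polynomially larger than $r_O(M)$, we do not claim that the bound under $\cC_a$ is sharp. Finally, the constants and logarithmic factors in the procedure were chosen for the proofs and have not been calibrated by simulation.

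\begin{thebibliography}{99}\small
\bibitem[Armstrong et~al.(2025)]{aks} Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica} 93.
\bibitem[Baer et~al.(2025)]{baer} Baer, B. R. et al. (2025). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.
\bibitem[Bibaut and van~der Laan(2017)]{bibaut} Bibaut, A. F. and van der Laan, M. J. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv preprint.
\bibitem[Brown and Low(1996)]{brownlow} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
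\bibitem[Cole and Hern\'an(2008)]{cole} Cole, S. R. and Hern\'an, M. A. (2008). Constructing inverse probability weights for marginal structural models. \emph{Am. J. Epidemiol.} 168, 656--664.
\bibitem[Cox(1972)]{cox} Cox, D. R. (1972). Regression models and life-tables. \emph{J. R. Stat. Soc. B} 34, 187--220.
\bibitem[de~la Pe\~na et~al.(2009)]{dls} de la Pe\~na, V. H., Lai, T. L. and Shao, Q.-M. (2009). \emph{Self-Normalized Processes}. Springer.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem[Dorn(2025)]{dorn} Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv preprint.
\bibitem[Fang et~al.(2026)]{fzl} Fang, X., Zhao, D. and Li, F. (2026). Doubly robust estimation of while-alive estimands in individually-randomized and cluster-randomized trials. arXiv:2608.15969.
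\bibitem[Gill(1983)]{gill} Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.
\bibitem[Heiler and Kazak(2021)]{heiler} Heiler, P. and Kazak, E. (2021). Valid inference for treatment effect parameters under irregular identification and many extreme propensity scores. \emph{J. Econometrics} 222, 1083--1108.
\bibitem[Kahan et~al.(2023)]{kahan} Kahan, B. C., Li, F., Copas, A. J. and Harhay, M. O. (2023). Estimands in cluster-randomized trials: choosing analyses that answer the right question. \emph{Int. J. Epidemiol.} 52, 107--118.
\bibitem[Khan and Tamer(2010)]{khan} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\bibitem[Lepskii(1990)]{lepski} Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.
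\bibitem[Lin et~al.(2000)]{lwyy} Lin, D. Y., Wei, L. J., Yang, I. and Ying, Z. (2000). Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Stat. Soc. B} 62, 711--730.
\bibitem[Ma and Wang(2020)]{mawang} Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Am. Stat. Assoc.} 115, 1851--1860.
\bibitem[Ma et~al.(2023)]{mssu} Ma, Y., Sant'Anna, P. H. C., Sasaki, Y. and Ura, T. (2023). Doubly robust estimators with weak overlap. arXiv preprint.
\bibitem[Mao(2023)]{mao} Mao, L. (2023). Nonparametric inference of general while-alive estimands for recurrent events. \emph{Biometrics} 79, 1749--1760.
\bibitem[Robins and Rotnitzky(1992)]{rr} Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology}, 297--331. Birkh\"auser.
\bibitem[Stute(1995)]{stute} Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.
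\bibitem[Su et~al.(2020)]{su} Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. \emph{Proc. 37th Int. Conf. Machine Learning}.
\bibitem[van~der Vaart and Wellner(1996)]{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang et~al.(2017)]{switch} Wang, Y.-X., Agarwal, A. and Dud\'ik, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{Proc. 34th Int. Conf. Machine Learning}.
\bibitem[Westling et~al.(2024)]{westling} Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. \emph{J. Am. Stat. Assoc.} 119, 1541--1553.
\end{thebibliography}

\clearpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
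\section*{Supplementary Appendix}

Section~\ref{app:id} collects identities. Section~\ref{app:fit} controls the nuisance estimators as the risk set vanishes, and Section~\ref{app:sn} proves two self-normalized inequalities. Sections \ref{app:risk} and \ref{app:an} prove Theorems \ref{thm:dr}--\ref{thm:crt}, and Section~\ref{app:low} proves the negative results.

We use the CRT notation, with $\lambda=\log M$. Empirical means of member-level quantities are means of $[\,\cdot\,]_i$. We may assume that $M$ exceeds a constant, because risks are at most one and $r_O(M)\gtrsim M^{-1/2}$.

\section{Full data and observed data identities}\label{app:id}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
On $\{A=a\}$ we have $dR(t)=\ind(C^a\ge t)\dd R^a(t)$. Randomization and conditional independence therefore give $\E(\xi\int W\dd R\mid\cF)=\int WK\dd\E(R^a\mid\cF)$. The first claim follows because $R^a(0)=0$ and $R^a(T)=G^a(T)-\rho(0)$. Under correct outcome models, put $H=e^{-\Lambda_D}$. Then
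\[
\E\{R^a(t)\mid\cF\}=\int_0^{t\wedge T}H\dd\Lambda_G+\int_{t\wedge T}^TH\dd\Lambda_G-\rho(0)=0.\qedhere
\]
\end{proof}

\paragraph{Relation to the local Nelson--Aalen estimator.}
Take continuous working functions $K=e^{-\Lambda_C}$ and $H=e^{-\Lambda_D}$. Put $dM_C=dN_C-Y\dd\Lambda_C$ and $\mathcal U(t)=1-\int_{(0,t)}dM_C/(KH)$. The augmented risk indicator of \citet{fzl} is $\xi Y/K+(1-\xi\mathcal U)H$. It starts at one, and its increment is $-\{\xi\dd N_D/K+(1-\xi\mathcal U)H\dd\Lambda_D\}$, the negative of their augmented death increment. Their product integral therefore telescopes whenever its denominator does not vanish. Each of their component estimators is thus the normalized sample mean of
\[
\int_0^1\{\xi\dd G/K+(1-\xi\mathcal U)H\dd\Lambda_G\}
=(1-\xi)\rho(0)+\xi\int_0^1\frac{dG+\rho\dd M_C}{K}=\varphi(1/K,\rho).
\]
The two equalities use Fubini's theorem and integration by parts.

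\paragraph{The rate function.}
The function $b_\kappa(L)$ is nonincreasing, and $Lb_\kappa(L)$ is nondecreasing. Hence $r_\kappa(N)$ is nonincreasing and $Nr_\kappa(N)$ is nondecreasing, so that
\begin{equation}\label{eq:doubling}
r_\kappa(cN)\ge r_\kappa(N)/c\qquad(c\ge1).
\end{equation}
If $b_\kappa\le c\,b_{\kappa'}$ with $c\ge1$, then $r_\kappa\le c\,r_{\kappa'}$. Indeed, $r_\kappa\ge r_{\kappa'}$ implies $r_\kappa\le b_\kappa(Nr_{\kappa'})\le c\,r_{\kappa'}$. Since $\kappa$ is bounded, $r_\kappa(N)\gtrsim N^{-1/2}$ for $N\ge1$. Finally, with $L=Nr_\kappa(N)$ we have $Nr_\kappa(N)^2=\E\{L/(1+L\kappa)\}$, which increases to $\E(1/\kappa)$. This proves \eqref{eq:limits}.

\paragraph{Two deterministic bounds.}
Let $v\ge0$ be nondecreasing and left continuous. Let $f$ be right continuous with finite variation and $f(0)=0$. Integration by parts gives
\begin{equation}\label{eq:abel}
\Big|\int_0^sv\dd f\Big|\le2v(s)\sup_{t\le s}|f(t)| .
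\end{equation}
For bounded coefficients and bounded nondecreasing baselines, integration by parts also shows that $\rho$ is Lipschitz in these arguments, in the supremum norm over time and covariates. Moreover, $|d\rho|\le d\Lambda_G+\rho\dd\Lambda_D$.

\section{Nuisance estimators with a vanishing risk set}\label{app:fit}

Let $y(t)=\EE\{\xi Y(t)\}$. It is continuous, and $y\asymp\bar K$ because $\Pb(D^a>1\mid\cF)\ge e^{-B}$. Define
\[
Q=M\min\{r_{y(U)}(M),\lambda^{-10}\},\qquad\beta=b_{y(U)}(Q),\qquad\sigma=(Q\beta/M)^{1/2}.
\]
Since $\beta\ge Q/M$,
\begin{equation}\label{eq:sigma}
M^{-1/2}\lesssim Q/M\le\sigma\le\min(\beta,\lambda^{-5}).
\end{equation}
If $r_O(M)\le\lambda^{-10}$, then $\sigma\asymp\beta\asymp r_O(M)$. Write $\bar N_h=\PP^\circ(\xi N_h)$ and
\begin{align*}
\varepsilon_h(s)&=\sup_{s\le t\le\wh T}\big|(\wh\Lambda_{h0}-\Lambda_{h0}^\star)(t)-(\wh\Lambda_{h0}-\Lambda_{h0}^\star)(s)\big|\qquad(h\ne C),\\
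\varepsilon_C(t)&=\sup_{u\le t\wedge\wh T}\ \sup_{|\bx_C|\le B}\big|\wh\Lambda_C(u)-\Lambda_C^\star(u)\big| ,
\end{align*}
where an empty supremum is zero.

\begin{lemma}[Nuisance estimators]\label{lem:fit}
There are a nonrandom $T^+\le1$ and an event $\cE$ for the training data, of probability $1-O(1/M)$, with the properties below. No working model needs to be correct. Put $V_h(t)=\int_0^{t\wedge T^+}d\bar N_h/y$ and $J^+(t)=t+\sum_{h\ne C}V_h(t)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $y(T^+)\gtrsim1/Q$ and $\int_0^{T^+}dt/(My)\lesssim\sigma^2$. On $\cE$ we have $\wh T\le T^+$, $y(t)\lesssim1/Q$ for $t>\wh T$, $1-\wh T\lesssim\beta$ and $\wh\sigma\asymp\sigma$.
\item $|\wh\theta_h-\theta_h^\star|\lesssim\lambda M^{-1/2}$ on $\cE$, and $\E(\ind_\cE|\wh\theta_h-\theta_h^\star|^2)\lesssim1/M$.
\item $\E\dd J^+\lesssim dt$. On $\cE$ we have $d\wh J\lesssim dJ^+$ and $J^+(1)\lesssim1$.
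\item For $h\ne C$, we have $d\Lambda_{h0}^\star\lesssim dt$, and $\varepsilon_h(0)\lesssim\lambda^2\sigma$ on $\cE$. For $s\le T^+$, $\E\{\ind_\cE\varepsilon_h(s)\}\lesssim\{\int_s^{T^+}dt/(My)\}^{1/2}$.
\item For $t\le T^+$, we have $\Lambda_C^\star(t)\lesssim\lambda$ and $\E\{\ind_\cE\varepsilon_C(t)\}\lesssim\{My(t)\}^{-1/2}$. On $\cE$, $\varepsilon_C(t)\lesssim\lambda\{My(t)\}^{-1/2}\lesssim\lambda^{-4}$.
\item For a fixed law and $s$ with $y(s)>0$, the coefficient estimators and the baseline estimators on $[0,s]$ are jointly asymptotically linear in the supremum norm. The Gaussian limit has continuous paths.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts about independent copies of a nonnegative monotone process $f(t)$. The class indexed by $t$ is linearly ordered, hence VC-subgraph. Theorem 2.14.1 of \citet{vw} then gives
\begin{equation}\label{eq:max}
\E\sup_t|\PP^\circ f(t)-\E f(t)|^2\lesssim M^{-1}\E\sup_tf(t)^2 .
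\end{equation}
If also $f\le f_{\max}$, then with probability $1-O(M^{-2})$,
\begin{equation}\label{eq:bern}
|\PP^\circ f(t)-\E f(t)|\lesssim\{\lambda\E f(t)^2/M\}^{1/2}+\lambda f_{\max}/M\quad\text{for all }t.
\end{equation}
This is Bernstein's inequality applied at $O(M)$ points and their one-sided limits, chosen so that the mean changes by at most $f_{\max}/M$ between them. The event $\cE$ is the intersection of the $O(\lambda)$ high probability events used below.

(a) By \eqref{eq:bern}, $\wh y\le2y+O(\lambda/M)$ and $y\le2\wh y+O(\lambda/M)$. So $b_{\wh y(U)}(L)\asymp b_{y(U)}(L)$ for $L\le M\lambda^{-10}$. If $\wh Q>Q$, then $Q/M=\beta$, and $\wh Q/M\le b_{\wh y(U)}(\wh Q)\le b_{\wh y(U)}(Q)\lesssim Q/M$. The same argument applies with the roles exchanged. Thus $\wh Q\asymp Q$ and $\wh\sigma\asymp\sigma$.

It follows that $y(\wh T)\ge c/Q$ for a constant $c>0$, and that $y(t)\lesssim1/Q$ for $t>\wh T$. Take $T^+=\sup\{t\le1:y(t)\ge c/Q\}$. The other two bounds follow from $(1+Qy)^{-1}\gtrsim1$ on $(\wh T,1]$ and $1/y\lesssim Q/(1+Qy)$ on $[0,T^+]$.

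(b) Let $\eta$ be the largest uniform deviation from the mean, on $[0,\tau_0]$, among $\bar N_h$, $\PP^\circ(\xi\bx_hN_h)$ and $\PP^\circ\{\xi Y\bx_h^{\otimes l}\exp(\theta_h^{\star\mathsf T}\bx_h)\}$ for $l=0,1,2$. Each coordinate is a difference of monotone processes, so $\E\eta^2\lesssim1/M$.

By Jensen's inequality, the cluster counts $[\xi N_h(1)]_i$ have exponential tails. Discarding clusters whose count exceeds a large multiple of $\lambda$ therefore changes the sample with probability $O(M^{-2})$. It changes the mean of an integral with integrand $O(M)$ by $O(M^{-2})$. We do this whenever we apply \eqref{eq:bern} to recurrent counts. In particular, $\eta\lesssim\lambda M^{-1/2}$ on $\cE$.

On $[0,\tau_0]$, the population risk set averages are bounded and have bounded variation. Integration by parts shows that, on $\cE$, the score at $\theta_h^\star$ is $O(\eta)$ and the information is within $O(\eta)$ of its limit. Moving $\theta$ within $|\theta|\le2B$ changes the risk set weights by bounded factors. Hence the information is bounded below on this ball, and $|\wh\theta_h-\theta_h^\star|\lesssim\eta$.

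(c), (d) Put $\wh S(t;\theta)=\PP^\circ\{\xi Y(t)e^{\theta\tr\bx_h}\}$ and $S(t)=\E\wh S(t;\theta_h^\star)\asymp y(t)$. Let $z(t)=|\wh S(t;\theta_h^\star)-S(t)|/y(t)$. On $[0,T^+]$ we have $My\gtrsim\lambda^{10}$, so \eqref{eq:bern} gives $z\lesssim\{\lambda/(My)\}^{1/2}$. Consequently $\wh S(t;\wh\theta_h)\asymp y(t)$ there, and $d\wh\Lambda_{h0}\lesssim dV_h$. For $s\le t\le\wh T$,
\begin{equation}\label{eq:breslow}
\Big|\int_s^td(\wh\Lambda_{h0}-\Lambda_{h0}^\star)\Big|\lesssim
\Big|\int_s^t\frac{d(\bar N_h-\E\bar N_h)}{S}\Big|+|\wh\theta_h-\theta_h^\star|\int_s^tdV_h+\int_s^tz\dd V_h .
\end{equation}
Deleting cluster $i$ changes $\wh S(t;\theta_h^\star)$ by $O(1/M)$ and makes it independent of the events in that cluster. Doing this for each cluster gives, for nonrandom $s\le t\le T^+$,
\begin{equation}\label{eq:loo}
\E\int_s^tz\dd V_h\lesssim\int_s^t(My)^{-1/2}\,\frac{d\E\bar N_h}{y}.
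\end{equation}

Let $h\ne C$. Condition on censoring and use Assumption~\ref{a4}(ii) and Jensen's inequality within clusters. This gives $d\E\bar N_h\lesssim y\dd t$ and $\E([\xi\int g\dd N_h]_i^2)\lesssim\int g^2y\dd t$. In particular, $d\Lambda_{h0}^\star\lesssim dt$ and $\E\dd V_h\lesssim dt$. Bound the three terms of \eqref{eq:breslow} by \eqref{eq:max}, by (b) with the Cauchy--Schwarz inequality, and by \eqref{eq:loo}, respectively. On $\cE$, the supremum of each has expectation $\lesssim\{\int_s^{T^+}dt/(My)\}^{1/2}$.

For the bounds on $\cE$, apply \eqref{eq:bern} with $f_{\max}\asymp\lambda Q$. The first term of \eqref{eq:breslow} is $\lesssim\lambda^{1/2}\sigma+\lambda^2Q/M\lesssim\lambda^2\sigma$. Likewise $V_h(1)\lesssim1+\lambda^2\sigma\lesssim1$, and $\int(My)^{-1/2}dV_h\lesssim\sigma+(Q/M)^{1/2}\lambda^2\sigma\lesssim\sigma$. This proves (c) and (d).

(e) A member is censored at most once, and $d\E\bar N_C\le-dy$. So
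\[
\int_0^t\frac{d\E\bar N_C}{y}\lesssim1+|\log y(t)|,\qquad
\int_0^t\frac{d\E\bar N_C}{y^{1+l}}\lesssim y(t)^{-l}\quad(l=\tfrac12,1,2).
\]
The first bound controls $\Lambda_C^\star(t)$. Inserting both in \eqref{eq:max}, \eqref{eq:breslow} and \eqref{eq:loo} gives the expectation bound for the baseline. For the bound on $\cE$, apply \eqref{eq:bern} to the same integrals, stopped at $T^+$ and at each of the $O(\lambda)$ earlier times $t$ where $y$ first reaches a power of two. With $f_{\max}\asymp1/y(t)$, the first term of \eqref{eq:breslow} is $\lesssim\lambda\{My(t)\}^{-1/2}$. In the same way, $V_C(t)\lesssim y(t)^{-1/2}$ and $\int_0^t(My)^{-1/2}dV_C\lesssim\{My(t)\}^{-1/2}$. Part (b) transfers both bounds from the baseline to $\Lambda_C$.

(f) With probability tending to one, $\wh T\ge s$. The finitely many empirical processes above are Donsker on $[0,s\vee\tau_0]$, where the risk set is bounded below. The map $(f,g)\mapsto\int_0^\cdot f\dd g$ is Hadamard differentiable in the supremum norm on functions of uniformly bounded variation \citep[Lemma 3.9.17]{vw}. A Taylor expansion of the score and the delta method give asymptotic linearity. The limit is continuous because each $\E\bar N_h$ is continuous.
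\end{proof}

Let $\rho^\star$ and $R^\star$ be given by \eqref{eq:rho} with the limiting working models and $T=\wh T$. On $\cE$, both $|d\wh R|$ and $|dR^\star|$ are $\lesssim\sum_{h\ne C}dN_h+Y\dd\wh J$, and both vanish after $\wh T$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:fit} give, on $\cE$,
\begin{equation}\label{eq:env}
\xi\int\wh W_L\,(|d\wh R|+|dR^\star|)\lesssim e_L,\qquad\|\wh\rho-\rho^\star\|_\infty\lesssim\lambda^2\sigma .
\end{equation}
They also give $\E(\ind_\cE\|\wh\rho-\rho^\star\|_\infty)\lesssim\sigma$.

\section{Two self-normalized inequalities}\label{app:sn}

Large weights may be too rare for their variance to be estimated from the sample. The next lemma avoids the need to estimate it. The symmetrization step in its proof is standard; see \citet{dls}.

\begin{lemma}\label{lem:sn}
Let $x\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item Let the pairs $(Z_i,e_i)$ be independent, with $\E Z_i=0$ and $|Z_i|\le e_i$. Suppose that $\E Z_i^2\le c_i^2$ and $\Pb(e_i\ge\alpha c_i)\ge\alpha$ for constants $c_i\ge0$ and $\alpha>0$. Then $|\sum Z_i|\le c_\alpha(x\sum e_i^2)^{1/2}$ with probability at least $1-5e^{-x}$, where $c_\alpha$ depends only on $\alpha$.
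\item If $u_1,\dots,u_m\ge0$ are independent and identically distributed, then $\sum u_i\le6m\E u_1+(6x\sum u_i^2)^{1/2}$ with probability at least $1-e^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Order the indices so that $c_1\ge c_2\ge\cdots$, and put $k=\lceil8x/\alpha\rceil$. The first $k$ terms sum to at most $(k\sum e_i^2)^{1/2}$ in absolute value. Let $v=\sum_{i>k}c_i^2$; we may assume $v>0$.

Take an independent copy $(Z_i')$. By the Chebyshev and Markov inequalities, with probability at least $1/2$ we have both $|\sum_{i>k}Z_i'|\le2v^{1/2}$ and $\sum_{i>k}Z_i'^2\le4v$. The differences $Z_i-Z_i'$ are symmetric, so Hoeffding's inequality gives
\[
\Pb\Big[\Big|\sum_{i>k}(Z_i-Z_i')\Big|>\Big\{2x\sum_{i>k}(Z_i-Z_i')^2\Big\}^{1/2}\Big]\le2e^{-x}.
\]
By independence of the copy, $|\sum_{i>k}Z_i|\le(2x)^{1/2}\{(\sum e_i^2)^{1/2}+2v^{1/2}\}+2v^{1/2}$ with probability at least $1-4e^{-x}$.

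It remains to bound $v$. Put $\tilde c_i=\min(c_i,c_k)$, so that $\sum\tilde c_i^2\ge\max(v,kc_k^2)$. The sum $\sum(\tilde c_i/c_k)^2\ind(e_i\ge\alpha c_i)$ has independent terms in $[0,1]$ and mean at least $\alpha k\ge8x$. By Chernoff's bound, it is at least half its mean with probability at least $1-e^{-x}$. In that case $\sum e_i^2\ge\alpha^3v/2$.

(ii) We may assume $0<\E u_1<\infty$. Put $c=m\E u_1/x$ and $S=\sum\min(u_i/c,1)$. Since $\E S\le x$, we have $\Pb(S>6x)\le e^{(e-1)x-6x}\le e^{-x}$. If $S\le6x$, the terms with $u_i\le c$ sum to at most $6xc$. There are at most $6x$ other terms, and we apply the Cauchy--Schwarz inequality to them.
\end{proof}

\section{Double robustness and risk bounds}\label{app:risk}

Fix one arm, one component and one assignment of the halves. Put $m(T)=\EE\{G^a(T)\}$ and $m=m(1)$. On $\cE$, $|m(\wh T)-m|\lesssim1-\wh T\lesssim\beta$. Write $\E^\circ$ for expectation given the training data. We work on $\cE$, whose complement contributes $O(1/M)$ to the risk. By Lemma~\ref{lem:fit}(e), the untruncated weights are at most a power of $M$, so Step 4 makes $O(\lambda)$ comparisons.

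\subsection{Correct outcome models}\label{app:O}

We first show that no replacement occurs, except with probability $O(1/M)$. For $L\ge L_0$, the function $v=\wh W_L-\wh W_{L_0}$ is nondecreasing and lies between $0$ and $\wh W_L$. Write
\[
\wh m_L-\wh m_{L_0}=\PP\Big(\xi\int v\dd R^\star\Big)+\PP\Big\{\xi\int v\dd(\wh R-R^\star)\Big\}.
\]
By \eqref{eq:abel} and \eqref{eq:env}, the second term is $\lesssim\lambda^2\sigma\,\PP\{\xi\wh W_L(X\wedge\wh T)\}$ in absolute value. For large $M$, this is at most the second part of $\zeta_L$.

For the first term, condition also on the baseline information, assignments and censoring times of the evaluation clusters. Put
\[
Z_i=\Big[\xi\int v\dd R^\star\Big]_i,\qquad c_i=\Big[\xi\Big(\int_0^{C\wedge\wh T}\wh W_L^2\dd t\Big)^{1/2}\Big]_i .
\]
Proposition~\ref{prop:id} and Assumption~\ref{a5} show that $Z_i$ has conditional mean zero. By Assumption~\ref{a4}(ii) and Minkowski's inequality, its conditional second moment is $\lesssim c_i^2$. By \eqref{eq:env}, $|Z_i|\lesssim[e_L]_i$. Finally,
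\[
[e_L]_i\ge\Big[\xi\,\ind(D>1)\Big(\int_0^{C\wedge\wh T}\wh W_L^2\dd t\Big)^{1/2}\Big]_i .
\]
The right side lies in $[0,c_i]$ and has conditional mean at least $e^{-B}c_i$. It is therefore at least $e^{-B}c_i/2$ with probability at least $e^{-B}/2$, whatever the dependence among the members.

After rescaling by constants, Lemma~\ref{lem:sn}(i) applies with $x=2\lambda$. For $c_0$ large, the first term is at most the first part of $\zeta_L$ with probability $1-O(M^{-2})$. A union bound gives
\begin{equation}\label{eq:nojump}
\Pb(\wh m\ne\wh m_{L_0})\lesssim1/M .
\end{equation}

Since $\wh W_{L_0}\le2L_0$, \eqref{eq:abel} gives $\wh m_{L_0}=\PP\varphi(\wh W_{L_0},\rho^\star)+O(\|\wh\rho-\rho^\star\|_\infty)$. Given the training data, the leading term has mean $m(\wh T)$ and variance $O(1/M)$. With \eqref{eq:sigma},
\begin{equation}\label{eq:riskO}
\cR(\wh m)\lesssim M^{-1/2}+\sigma+\beta\lesssim\beta .
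\end{equation}

\subsection{Correct censoring model}\label{app:C}

Let $W_L^\star=g_L(\Lambda_C^\star)$. Since $\log g_L$ is $1$-Lipschitz, Lemma~\ref{lem:fit}(e) gives, on $[0,\wh T]$,
\begin{equation}\label{eq:weights}
\wh W_L\le2W_L^\star\lesssim\frac L{1+LK},\qquad W_L^\star K\le1,\qquad|\wh W_L-W_L^\star|K\lesssim\varepsilon_C .
\end{equation}
Moreover, $W_L^\star K=1$ where $K\ge1/L$, and $\wh W_L$ is untruncated where $K\ge2/L$. Put $b^+(L)=\EE\int_0^1(1+LK)^{-1}dJ^+$, with $J^+$ held fixed. By Lemma~\ref{lem:fit}(c), $\E b^+(L)\lesssim b_{K(U)}(L)$.

\emph{Bias.} We have $\E^\circ(|d\wh R^a|\mid\cF)\lesssim dJ^+$. Proposition~\ref{prop:id} and \eqref{eq:weights} then give
\begin{equation}\label{eq:bias}
|\E^\circ\wh m_L-m(\wh T)|\lesssim b^+(L)+\lambda\int_0^{T^+}(My)^{-1/2}dJ^+ .
\end{equation}
The last term has expectation $\lesssim\lambda\sigma$.

\emph{Variance.} Integration by parts and $W_L^\star K\le1$ give
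\begin{equation}\label{eq:meanW}
\E^\circ\{W_L^\star(C^a\wedge\wh T)\mid\cF\}=1+\int_0^{\wh T}K\dd W_L^\star\le1+\Lambda_C^\star(\wh T)\lesssim\lambda .
\end{equation}
Condition on $\cF_i$, $A_i$ and the full event histories of cluster $i$. By \eqref{eq:weights} and \eqref{eq:meanW}, the conditional mean of $[e_L]_i$ is $\lesssim[N_+^a(1)]_i+\lambda$. By independence across the groups and the Cauchy--Schwarz inequality within them, its conditional variance is $\lesssim d^{-1}$ times the conditional mean of $[e_L^2]_i$. Assumption~\ref{a4}(ii) gives $\E^\circ[e_L^2]_i\lesssim\EE\int_0^{\wh T}(W_L^\star)^2K\dd J^+\lesssim Lb^+(L)$. Hence
\[
\E^\circ([e_L]_i^2)\lesssim\lambda^2+Lb^+(L)/d .
\]
Put $N=Md/\lambda$. By \eqref{eq:env}, $|\varphi(\wh W_L,\wh\rho)|\lesssim1+e_L$. Using also \eqref{eq:sigma} and \eqref{eq:meanW},
\begin{equation}\label{eq:tol}
\E^\circ|\wh m_L-\E^\circ\wh m_L|+\E^\circ\zeta_L\lesssim\{Lb^+(L)/N\}^{1/2}+\lambda^4\sigma\le b^+(L)+L/N+\lambda^4\sigma .
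\end{equation}

\emph{Later candidates.} Let $L_*$ be the first $L_k$, $k\ge1$, that is at least $Nr_C(N)$. We may regard Step 4 as continuing to this level, since extra comparisons change nothing. For $L\ge L_*$, let $u_i=[\xi\int(\wh W_L-\wh W_{L_*})|d\wh R|]_i$. Then $|\wh m_L-\wh m_{L_*}|\le\PP u$ and $0\le u_i\lesssim[e_L]_i$. By \eqref{eq:weights},
\begin{equation}\label{eq:u}
\E^\circ u_i\lesssim\EE\int_0^1\ind(K<2/L_*)\dd J^+\lesssim b^+(L_*).
\end{equation}
Apply Lemma~\ref{lem:sn}(ii) with $x=2\lambda$ to the $O(\lambda)$ distinct candidates. With probability $1-O(1/M)$,
\[
|\wh m_{L_k}-\wh m_{L_*}|\le\zeta_{L_k}+\eta\quad\text{for all }L_k\ge L_*,\qquad\text{where }\eta\lesssim b^+(L_*).
\]

Let $\mathsf d$ denote the current distance $|\wh m-\wh m_{L_*}|$. After the comparison at $L_*$, we have $\mathsf d\le3\zeta_{L_*}$. A later replacement at $L$ requires $3\zeta_L<\mathsf d+\zeta_L+\eta$. The new distance is then at most $\zeta_L+\eta\le(\mathsf d+3\eta)/2\le\max(\mathsf d,3\eta)$. So the final distance is at most $3\max(\zeta_{L_*},\eta)$.

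By the choice of $L_*$, we have $b_{K(U)}(L_*)\le r_C(N)$ and $L_*/N\le2r_C(N)+\lambda M^{-1/2}$. Taking expectations in \eqref{eq:bias} and \eqref{eq:tol} at $L_*$ gives
\begin{equation}\label{eq:riskC}
\cR(\wh m)\lesssim r_C(Md/\lambda)+\lambda^4\sigma+\beta .
\end{equation}

\subsection{Proof of consistency and of the risk bounds}

Averaging over the halves preserves \eqref{eq:riskO} and \eqref{eq:riskC}. The sample mean of $\omega_i$ has risk $O(M^{-1/2})$. Since $\nu_a\ge e^{-B}$ and $\mu_a\lesssim1$, the ratio map is Lipschitz on a fixed neighborhood of the truth. The loss is bounded by one, so the bounds pass to $\wh\mu_a$, $\wh\nu_a$ and $\wh\psi_a$. For $\nu_a$, the function $\rho$ involves only the model for death.

If $r_O(M)\le\lambda^{-10}$, then $\sigma\asymp\beta\asymp r_O(M)$. This proves Theorem~\ref{thm:risk} and the risk bounds of Theorem~\ref{thm:crt}.

For consistency, fix a law with $\bar K>0$ on $[0,1)$. Then $Q\to\infty$, so $\beta\to0$. Also $\lambda^4\sigma\le1/\lambda$. Under $\cC_a$, we have $K>0$ on $[0,1)$ almost surely, so $r_C(M/\lambda)\to0$. This proves Theorem~\ref{thm:dr} and its CRT version.\qed

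\section{Asymptotic expansion and variance}\label{app:an}

Fix a law satisfying (O) or (C). Either condition implies $\int_0^1dt/y<\infty$, so $Q\asymp M^{1/2}$ by \eqref{eq:limits}. Constants in this section may depend on the law. By Lemma~\ref{lem:fit}(a), on $\cE$,
\begin{equation}\label{eq:stop}
1-\wh T\lesssim M^{-1/2}\int_0^1\ind(y\le cM^{-1/2})\,\frac{dt}y=o(M^{-1/2}).
\end{equation}

Call a statistic \emph{linear} if it equals $\PP\iota+\PP^\circ\iota'+o_p(M^{-1/2})$ for fixed, centered, square integrable functions $\iota,\iota'$ of a cluster. Call $X_{M,s}$ \emph{negligible} if, for every $\epsilon>0$,
\[
\lim_{s\uparrow1}\limsup_M\Pb(M^{1/2}|X_{M,s}|>\epsilon)=0 .
\]
We use two elementary facts.

(F1) Suppose that, for each $s<1$, a statistic is the sum of a linear term and $X_{M,s}$, where $X_{M,s}$ is negligible. Then the statistic is linear. Indeed, the central limit theorem, applied to differences of the linear terms, shows that their influence functions are Cauchy in $L^2$ as $s\uparrow1$.

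(F2) Suppose that $M^{1/2}f_M$ is bounded in probability and asymptotically equicontinuous on $[0,s]$. Suppose that $g_M\to0$ uniformly in probability and has variation $O_p(1)$. Then $\int f_M\dd g_M$ and $\int g_M\dd f_M$ are $o_p(M^{-1/2})$, uniformly over subintervals of $[0,s]$. To see this, approximate $f_M$ by a step function on a fixed grid, and integrate by parts for the second integral. The conclusion is uniform in the covariates if the hypotheses are.

\paragraph{The outcome predictions.}
Let $\rho^\circ$ and $R^\circ$ be given by \eqref{eq:rho} with the limiting models and $T=1$. Put $\delta=\wh\rho-\rho^\circ$. Define $\delta_s$ in the same way, but replace $\wh\rho$ by the prediction with horizon $1$, coefficients $\wh\theta_h$ and baselines $\Lambda_{h0}^\star(t)+(\wh\Lambda_{h0}-\Lambda_{h0}^\star)(t\wedge s)$.

By Lemma~\ref{lem:fit}(f) and the delta method, $\delta_s$ is asymptotically linear in the supremum norm over time and covariates, with a continuous limit. By Lemma~\ref{lem:fit}(d), \eqref{eq:stop} and the Lipschitz property of $\rho$, the difference $\|\delta-\delta_s\|_\infty$ is negligible. Hence every bounded linear functional of $\delta$ is linear, by (F1). Also $M^{1/2}\delta$ is bounded in probability and asymptotically equicontinuous, and $\delta(1)=0$.

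\paragraph{The initial candidate.}
For a bounded nondecreasing weight $W$ with $W(0)=1$, put
\[
\Psi_W(\delta)=(1-\xi)\delta(0)+\xi\Big[\{1-N_D(1)\}W(X)\delta(X)-\int_{[0,X)}\delta\dd W\Big].
\]
Write $\wh W=\wh W_{L_0}$, $W^\star=W^\star_{L_0}$ and $m_0=\EE\varphi(W^\star,\rho^\circ)$. Integration by parts and \eqref{eq:stop} give
\begin{equation}\label{eq:base}
\wh m_{L_0}=\PP\varphi(W^\star,\rho^\circ)+\PP\Psi_{\wh W}(\delta)+\PP\Big\{\xi\int_0^1(\wh W-W^\star)\dd R^\circ\Big\}+o_p(M^{-1/2}).
\end{equation}
The first term minus $m_0$ is linear.

In the second term we may replace $\wh W$ by $W^\star$. On $[0,s]$ this follows from (F2), and the contribution of $(s,1]$ is $O(\sup_{t\ge s}|\delta|)$, which is negligible. By Chebyshev's inequality given the training data, $\PP\Psi_{W^\star}(\delta)=\EE\Psi_{W^\star}(\delta)+O_p(1/M)$. The leading part is a bounded linear functional of $\delta$, so the second term is linear.

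Under (O), the summands of the third term have conditional mean zero, and their conditional second moments tend to zero. That term is then $o_p(M^{-1/2})$.

Under (C), split the third term at $s$ and $\wh T$. The part after $\wh T$ is $o_p(M^{-1/2})$ by \eqref{eq:stop}. On $[0,s]$, expand the weight in the errors of $\wh\theta_C$ and $\wh\Lambda_{C0}$. The remainder is $O_p(1/M)$, because $g_{L_0}$ has a Lipschitz derivative. This part is then linear by Lemma~\ref{lem:fit}(f) and the same Chebyshev argument. On $(s,\wh T]$, \eqref{eq:weights} bounds the conditional mean of the absolute value by a multiple of
\begin{equation}\label{eq:tail}
\int_s^{\wh T}\varepsilon_C\dd J^+\le M^{-1/2}\,\Xi\int_s^1y^{-3/4}dJ^+,\qquad
\Xi=\sup_{t\le T^+}M^{1/2}y(t)^{3/4}\varepsilon_C(t).
\end{equation}
Apply Lemma~\ref{lem:fit}(e) on each range where $y\asymp2^{-k}$. This gives $\E(\ind_\cE\Xi)\lesssim\sum_{k\ge0}2^{-k/4}<\infty$. Since $\E\int_s^1y^{-3/4}dJ^+\lesssim\int_s^1y^{-3/4}dt$, the bound \eqref{eq:tail} is negligible. By (F1), $\wh m_{L_0}-m_0$ is linear under either condition.

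\paragraph{The other candidates under (C).}
Recall that $L_1=M^{1/2}$. Condition (C) gives
\begin{equation}\label{eq:small}
\EE\int_0^1\ind(K<2/L_1)\dd t\le2M^{-1/2}\,\EE\int_0^1\ind(K<2/L_1)\frac{dt}K=o(M^{-1/2}).
\end{equation}
Use \eqref{eq:u} with $L_*=L_1$ and with the untruncated weight in place of $\wh W_L$. It yields
\begin{equation}\label{eq:same}
\sup_{k\ge1}|\wh m_{L_k}-\wh m_{L_1}|=o_p(M^{-1/2}).
\end{equation}
Next, write
\[
\wh m_{L_1}=\PP\varphi(W_{L_1}^\star,\wh\rho)+\PP\Big\{\xi\int_0^{\wh T}(\wh W_{L_1}-W_{L_1}^\star)\dd\wh R\Big\}.
\]
The function $\varphi^\circ=\varphi(1/K,\rho^\circ)$ satisfies $\EE\varphi^\circ=m$, and it is square integrable by (C) and Assumption~\ref{a4}(ii). By Proposition~\ref{prop:id}, \eqref{eq:stop} and \eqref{eq:small}, the first term has conditional mean $m+o_p(M^{-1/2})$.

Its summands converge to $\varphi^\circ$ in conditional mean square. On $[0,s]$, the weight is bounded and eventually untruncated, so the difference is $O(\|\delta\|_\infty)$ by \eqref{eq:abel}. The integrals over $(s,1]$ have conditional second moments $\lesssim\EE\int_s^1dJ^+/K$, whose expectation tends to zero uniformly in $M$ as $s\uparrow1$. So the first term is $\PP\varphi^\circ+o_p(M^{-1/2})$.

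In the second term, the part over $(s,\wh T]$ is negligible by \eqref{eq:tail}. On $[0,s]$, the weights are eventually untruncated, and (F2) lets us replace $\wh R$ by $R^\circ$. The resulting expression is linear, exactly as for \eqref{eq:base}. By (F1), $\wh m_{L_1}-m$ is linear.

\paragraph{The selected candidate.}
Under (O), we have $m_0=m$, and \eqref{eq:nojump} shows that $\wh m-m$ is linear. Under (C) there are two cases.

If $m_0=m$, all candidates are within $O_p(M^{-1/2})$ of one another. With probability tending to one, every tolerance is at least $\lambda^3\wh\sigma\,\PP\xi\gtrsim\lambda^3M^{-1/2}$. So $\wh m=\wh m_{L_0}$ with probability tending to one.

If $m_0\ne m$, then $\zeta_{L_1}\overset p\to0$ by \eqref{eq:tol}, and the first comparison causes a replacement with probability tending to one. By \eqref{eq:same}, $\wh m=\wh m_{L_1}+o_p(M^{-1/2})$.

Thus $\wh m-m$ is linear in all cases. Exchanging the halves and averaging gives an asymptotically linear estimator of $m$, with influence function $\iota+\iota'$. The delta method for ratios completes the proof of Theorem~\ref{thm:an} and its CRT version.\qed

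\begin{proof}[Proof of Corollary~\ref{cor:var}]
The $q$ group estimates are independent and identically distributed. Centered at $\Delta$ and multiplied by $q^{1/2}$, their common law converges to $\mathrm N(0,\sigma_\Delta^2)$. Their empirical distribution function therefore converges pointwise in probability to that of this normal law, and so do their quartiles. Slutsky's theorem gives the coverage statement. In a CRT, the groups consist of $\lfloor M^{1/2}\rfloor$ clusters.
\end{proof}

\section{Lower bounds}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\kappa(t,\bZ)$ be $\bar K(t)$ for part (i) and $K(t)$ otherwise. Write $r$ for the corresponding rate function. For $N>0$, put $L=Nr(N)$ and $f=(1+L\kappa)^{-1}$. Define $P_N$ from $P_0$ by changing the rate of type 1 events in arm 1 to $1+f(t,\bZ)\in[1,2]$.

We check that $P_N\in\cP_d$. Only Assumption~\ref{a4}(iii) for the changed process needs an argument. Up to an additive constant, its population log partial likelihood is
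\[
\int_0^{\tau_0}\alpha(t)\big\{\theta\tr\E_{q_t}\bZ-\log\E_{p_t}e^{\theta\tr\bZ}\big\}\dd t .
\]
Here $\alpha(t)$ is the observed event rate, and $p_t$ and $q_t$ are the laws of $\bZ$ among those at risk and among those with an event. The rate $\alpha(t)$ and the densities of $p_t$ and $q_t$ relative to the law of $\bZ$ are bounded above and below, uniformly in $N$. Since $\bZ$ is bounded with nonsingular covariance, there is a $c>0$ such that $p_t\{u\tr(\bZ-\E_{q_t}\bZ)\ge c\}\ge c$ for every unit vector $u$. The displayed function thus vanishes at zero and is at most $c'-c''|\theta|$ for positive constants $c',c''$. Its maximizer is bounded, and the information there is bounded below. In part (i), $f$ depends only on $t$, so all working models remain correct.

The two contrasts differ by
\[
\mathsf s=\Delta(P_N)-\Delta(P_0)=\frac{w_1}{1-e^{-1}}\E\int_0^1e^{-t}f\dd t\asymp r(N).
\]
Use the counting process likelihood, the inequality $(1+f)\log(1+f)-f\le f^2/2$, and $\kappa f\le1/L$. The Kullback--Leibler divergence of $P_N$ from $P_0$ for the whole trial satisfies
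\[
\mathrm{KL}\le\frac{Md}2\E\int_0^1Kf^2\dd t=\frac{Md}2\E\int_0^1\kappa f^2\dd t\le\frac{Md\,r(N)}{2L}=\frac{Md}{2N}.
\]

Take $N=8Md$. By Pinsker's inequality, the total variation distance is below $0.18$. Under one of the two laws, $\widetilde\Delta$ therefore errs by at least $\mathsf s/2$ with probability at least $0.4$. With \eqref{eq:doubling}, this proves (i) and (ii). An interval with $95\%$ coverage under both laws contains both contrasts with $P_0$-probability at least $0.9-0.18$. This proves the statement about intervals.

For (iii), take $N=4Md/(\epsilon\log M)$, so that $\mathrm{KL}\le\epsilon\log M/8$. For large $M$ we have $N\le Md$, and hence $\mathsf s\gtrsim r_C(Md)$. Let $\mathcal A$ be the event $|\widetilde\Delta-\Delta(P_0)|>\mathsf s/2$. Markov's inequality gives $P_0(\mathcal A)\lesssim M^{-\epsilon}$. The data processing inequality then gives
\[
P_N(\mathcal A)\le\frac{\mathrm{KL}+\log2}{\log\{1/P_0(\mathcal A)\}}\le\frac12
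\]
for large $M$. Hence $\cR_{P_N}(\widetilde\Delta)\gtrsim r_C(N)\ge(\epsilon/4)\,r_C(Md/\log M)$, by \eqref{eq:doubling}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Write $\gamma=\gamma_1$ and $s=n^{-1/(1+\gamma)}$, and let constants depend on $\gamma$. Consider the event that $A=a$, $Z=1$, $D>1$, $C\in[1-s,1-s/2]$, and a type 1 event occurs in $[1-2s,1-s]$. Its probability is at least $cs^{1+\gamma}=c/n$.

On this event, all jumps of $R$ are nonnegative, and one of them contributes at least $w_1(2s)^{-\gamma}$ to $\int dR/K$. The continuous part contributes $O\{\int_0^{1-s/2}(1-t)^{-\gamma}dt\}=O(s^{1-\gamma})$. Thus $n\Pb\{\varphi(1/K,\rho)>c's^{-\gamma}\}\ge c$ for large $n$.

If the error of the sample mean were $o_p(s)$, then $s^\gamma\sum_i(\varphi_i-\mu_a)\to0$ in probability, because $ns=s^{-\gamma}$. Symmetrization and L\'evy's inequality would then give $n\Pb(|\varphi|>c's^{-\gamma})\to0$, a contradiction.
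\end{proof}

\end{document}
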